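# An optimal supporting halfspace–quadratic programming extension of Dykstra's algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang combined Dykstra's algorithm for the best approximation problem with quadratic programming over supporting halfspaces (the SHQP strategy). He proved convergence without a constraint qualification, and an $O(1/k)$ rate when a dual minimizer exists and the dual iterates are bounded. We modify his algorithm so that it adapts to the smoothness of the sets. The new algorithm has no parameters, uses at most $2m+1$ halfspaces at a time for $m$ sets, and converges strongly on every feasible problem in a Hilbert space, with a nonasymptotic bound. If a dual minimizer exists, the dual gap is $O(1/k^2)$ for arbitrary sets and $O(k^{-2(1+\alpha)/(1-\alpha)})$ for sets with uniformly $C^{1,\alpha}$ boundaries. For $\alpha=1$ it decays at an accelerated linear rate. Lastly, we show that for a fixed number of sets, each of these rates is optimal among deterministic methods that access the sets through projections.

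## 1. Introduction

Let $X$ be a real Hilbert space, let $d\in X$, and let $C_1,\dots,C_m\subset X$ be closed convex sets with a common point. Our subject is the best approximation problem

$$
(BAP)\qquad \min\ f(x):=\tfrac12\|x-d\|^2\quad\text{s.t.}\quad x\in C:=C_1\cap\dots\cap C_m .
$$

Its solution is $\bar x=P_C(d)$. We ask how many projections onto the individual sets are needed to approximate $\bar x$. We begin with the two lines of work that we draw on.

### 1.1. Accelerated and universal first order methods

For strongly convex functions with $\alpha$-Hölder gradient, restarted accelerated gradient methods attain the rate $O(k^{-(1+3\alpha)/(1-\alpha)})$, which is optimal for gradient information [NN85, RdA20]. Nesterov's universal method [Nes15] and Lan's accelerated bundle-level methods [Lan15] adapt to an unknown Hölder exponent. Underlying such results is the fact that a Hölder smooth function behaves like a smooth one up to an additive error, which accumulates under acceleration [DGN14]. Restart rules that compare successive changes of the objective appear in [AKL19].

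For constraints given by functions with computable gradients, Zhang and Lan [ZL22] obtain accelerated rates by solving quadratic programs over the linearized constraints. Their rates depend on the smoothness of the constraints weighted by the optimal multipliers. Parameter-free level methods for function constraints are developed in [DLL24]. Lower bounds for methods using proximal mappings are proved in [WS16].

### 1.2. Dykstra's algorithm and the SHQP strategy

Dykstra's algorithm [Dyk83] converges strongly to $\bar x$ [BD86], and is block coordinate minimization on the dual of the BAP [Han88, GM89]. Every projection onto $C_i$ also yields a halfspace containing $C_i$. The SHQP strategy collects such halfspaces and projects onto their intersection.

Pang [Pan16, Algorithm 3.1] built this strategy into Dykstra's algorithm. His main theorem [Pan16, Theorem A.7] gives strong convergence from a warmstart, whether or not a dual minimizer exists. If a dual minimizer $(y_1^*,\dots,y_m^*)$ exists and the dual iterates are bounded, the dual gap is $O(1/k)$ [Pan16, Theorem 4.5]. An aggregation step that enforces the boundedness was added in [Pan17b]. This rate is of the same order as the one known without quadratic programming [CP15]. Accelerated proximal gradient methods on the dual give $O(m\sum_i\|y_i^*\|^2/k^2)$; see [BT14] and [Pan16, Section 6].

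Faster rates are known under more structure. Convergence is linear for polyhedra [DH94, Pan17a]. In finite dimensions, Wang and Pong [WP24] treat $C^{1,\alpha}$-cone reducible sets under a relative interior condition and a genericity condition on $d$. They show that the dual has Kurdyka–Łojasiewicz exponent $1/(1+\alpha)$, and derive linear or sublinear rates for Dykstra's algorithm. Combined with restarts, their exponent suggests the rate obtained below, but we assume no inequality of this kind. Their class also contains nonsmooth sets such as the semidefinite cone, so neither result contains the other.

### 1.3. Contributions of this paper

We give a modification of Pang's algorithm that keeps strong convergence on every feasible problem and satisfies an explicit iteration bound even without a dual minimizer (Theorem 4.2).

To describe the resulting rates, suppose that a point of a supporting halfspace of $C_i$, at distance $s$ from the point of support, is always within $L_is^{1+\alpha}$ of $C_i$. Every closed convex set has this property with $\alpha=0$ and $L_i=1$. Suppose also that a dual minimizer exists, and let $K=\sum_iL_i\|y_i^*\|$. The number of iterations needed to bring the dual gap, and hence $\frac12\|x-\bar x\|^2$, below a small $\epsilon$ is at most of the following order (Corollary 4.3).

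| Sets | Iterations |
|---|---|
| arbitrary | $\big(\sum_i\lVert y_i^*\rVert\big)\,\epsilon^{-1/2}$ |
| $0<\alpha<1$ | $K^{1/(1+\alpha)}\,\epsilon^{-(1-\alpha)/(2+2\alpha)}+\log(1/\epsilon)$ |
| $\alpha=1$ | $(1+\sqrt K)\log(1/\epsilon)$ |

The algorithm is given none of these quantities. The bounds behind the table are global and dimension free. They need neither bounded dual iterates nor strict complementarity. The corresponding rate exponent $2(1+\alpha)/(1-\alpha)$ exceeds the one for gradient information in Subsection 1.1 by one. In Section 5 we prove matching lower bounds for every fixed $m\ge2$.

Our averaging scheme is that of accelerated level methods [Lan15], and our restart test is in the spirit of [AKL19]. The new ingredient is the role of Dykstra's correction vectors. Each of them encodes a ball that almost fits inside its set. The ball is updated by convex combinations, so the error in its fit does not accumulate, and its radius is chosen from observed quantities.

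### 1.4. Notation

For a nonempty closed convex set $D$, we write $P_D$, $N_D$, $\operatorname{dist}(\cdot,D)$ and $\delta^*(\cdot,D)$ for its projection, normal cone, distance function and support function. Projecting $z$ onto $D$ generates

$$
H_D(z):=\{u:\langle z-P_D(z),u-P_D(z)\rangle\le0\}\supset D,
$$

which is a halfspace if $z\notin D$ and is $X$ otherwise. For $z\notin D$ and $\gamma\ge0$, let

$$
\nu_D(z):=\frac{z-P_D(z)}{\|z-P_D(z)\|},\qquad c_D(z,\gamma):=P_D(z)-\gamma\,\nu_D(z).
$$

Thus $c_D(z,\gamma)$ is the center of the ball of radius $\gamma$ that lies in $H_D(z)$ and touches its boundary at $P_D(z)$. We write $t_+=\max\{t,0\}$.

## 2. Preliminaries: outer points and moduli of smoothness

The dual of the BAP is to minimize

$$
h(y_1,\dots,y_m)=\tfrac12\Big\|d-\sum_iy_i\Big\|^2+\sum_i\delta^*(y_i,C_i).
$$

By [Pan16, Proposition 2.2], $\inf h=\frac12\|d\|^2-f(\bar x)$, and $(y_1^*,\dots,y_m^*)$ is a minimizer exactly when

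$$
y_i^*\in N_{C_i}(\bar x)\ \text{ for all }i,\qquad \sum_iy_i^*=d-\bar x. \tag{2.1}
$$

For $x\in X$, let $H(x):=\{u:\langle d-x,u-x\rangle\le0\}$. Expanding the square gives

$$
f(u)\ge f(x)+\tfrac12\|u-x\|^2\quad\text{for all }u\in H(x). \tag{2.2}
$$

We call $x$ an *outer point* if $C\subset H(x)$. The point $d$ is an outer point, and so is $P_Q(d)$ for every closed convex $Q\supset C$. By (2.2), the *gap* of an outer point satisfies

$$
v(x):=f(\bar x)-f(x)\ \ge\ \tfrac12\|x-\bar x\|^2. \tag{2.3}
$$

This is the dual gap studied in [Pan16, Theorem 4.5], taken at the dual vector $(0,\dots,0,d-x)$ with additional halfspace $H(x)$.

**Remark 2.1.** (Warmstarts) Given $\tilde y=(y_1,\dots,y_m)$ with $h(\tilde y)<\infty$, let $x$ be the projection of $d$ onto $\{u:\langle\sum_iy_i,u\rangle\le\sum_i\delta^*(y_i,C_i)\}$. This set contains $C$, so $x$ is an outer point. Moreover,

$$
f(x)\ge\min_u\Big[f(u)+\sum_i\big(\langle y_i,u\rangle-\delta^*(y_i,C_i)\big)\Big]=\tfrac12\|d\|^2-h(\tilde y).
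$$

Hence $v(x)\le h(\tilde y)-\inf h$, and nothing is lost by starting from an outer point.

**Definition 2.2.** (Modulus of a set) Let $\omega:[0,\infty)\to[0,\infty)$ satisfy $\omega(0)=0$, with $\omega(s)/s$ nondecreasing and $\omega(s)/s^2$ nonincreasing on $(0,\infty)$. We call $\omega$ a *modulus* of $D$ if

$$
\operatorname{dist}(u,D)\le\omega(\|u-P_D(z)\|)\quad\text{for all }z\notin D\text{ and }u\in H_D(z).
$$

**Example 2.3.** (Some moduli)

1. Every $D$ has the modulus $\omega(s)=s$. A halfspace has the modulus $0$.
2. Let $D$ be the sum of a closed convex set and the closed ball of radius $r$. Then $D$ contains the ball of radius $r$ about $c_D(z,r)$. For $u\in H_D(z)$ we have $\|u-c_D(z,r)\|^2\le r^2+\|u-P_D(z)\|^2$, so $s^2/(2r)$ is a modulus.
3. Let $D=\{g\le0\}$, where $g$ is convex, $\nabla g$ is $\alpha$-Hölder with constant $G$, and $\|\nabla g\|\ge\mu>0$ on $\{g=0\}$. For $u\in H_D(z)\setminus D$ we have $\mu\operatorname{dist}(u,D)\le g(u)\le G\|u-P_D(z)\|^{1+\alpha}$, so $(G/\mu)s^{1+\alpha}$ is a modulus. This covers finite dimensional $\ell_p$ balls for $1<p\le2$, with $\alpha=p-1$.

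For $D\ne X$, we use the signed distance

$$
\operatorname{sd}_D(u):=\sup_{\|p\|=1}\big[\langle p,u\rangle-\delta^*(p,D)\big].
$$

It is convex and $1$-Lipschitz, and $\operatorname{dist}(u,D)=\operatorname{sd}_D(u)_+$. The next lemma says that tangent balls of a suitable radius protrude from $D$ by at most $\omega(s)$.

**Lemma 2.4.** (Approximate inner balls) *Let $\omega$ be a modulus of $D$, and let $\gamma,s>0$ satisfy $8\gamma\,\omega(s)\le s^2$. Then*

$$
\operatorname{sd}_D(c_D(z,\gamma))\le\omega(s)-\gamma\quad\text{for all }z\notin D .
$$

*Proof.* Write $q=P_D(z)$, $\nu=\nu_D(z)$ and $c=q-\gamma\nu$. Let $\|p\|=1$ and $\eta=\|p-\nu\|$. If $\eta=0$, then $\langle p,c\rangle-\delta^*(p,D)=-\gamma$.

Otherwise, put $a=p-\langle p,\nu\rangle_+\nu$. Then $\langle a,\nu\rangle\le0$ and

$$
\langle p,a\rangle=\|a\|^2=1-\langle p,\nu\rangle_+^2\ge\tfrac12(1-\langle p,\nu\rangle)=\tfrac14\eta^2 .
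$$

Let $t=2\gamma\eta$. The point $u=q+ta/\|a\|$ lies in $H_D(z)$, so

$$
\delta^*(p,D)\ge\langle p,u\rangle-\operatorname{dist}(u,D)\ge\langle p,q\rangle+\gamma\eta^2-\omega(t).
$$

Since $\langle p,c\rangle=\langle p,q\rangle-\gamma+\gamma\eta^2/2$, we obtain

$$
\langle p,c\rangle-\delta^*(p,D)+\gamma\le\omega(t)-\frac{t^2}{8\gamma}.
$$

If $t\le s$, the right side is at most $\omega(s)$. If $t>s$, it is at most $0$, because $\omega(t)\le t^2\omega(s)/s^2\le t^2/(8\gamma)$. ∎

From now on, $\omega_i$ denotes an arbitrary modulus of $C_i$. The moduli enter only the analysis. The difficulty of a problem will be measured by how far its optimal value drops when the sets are enlarged:

$$
\Omega(s):=\sup\{f(\bar x)-f(u):\ \operatorname{dist}(u,C_i)\le\omega_i(s)\text{ for all }i\}. \tag{2.4}
$$

This function is finite, nonnegative and nondecreasing.

**Proposition 2.5.** (Bounds on $\Omega$)

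1. *$\Omega(s)\to0$ as $s\to0$.*
2. *If a dual minimizer exists, then $\Omega(s)\le\sum_i\|y_i^*\|\,\omega_i(s)$.*
3. *If $\operatorname{dist}(u,C)\le\kappa\max_i\operatorname{dist}(u,C_i)^\beta$ whenever $f(u)\le f(\bar x)$, where $\kappa>0$ and $\beta\in(0,1]$, then $\Omega(s)\le\kappa\|d-\bar x\|\max_i\omega_i(s)^\beta$.*

*Proof.* If (1) fails, there are $\epsilon>0$ and points $u_j$ with $f(u_j)\le f(\bar x)-\epsilon$ and $\operatorname{dist}(u_j,C_i)\to0$ for all $i$. This sequence is bounded. By weak lower semicontinuity, any weak cluster point $u$ lies in $C$ and has $f(u)<f(\bar x)$, a contradiction.

Next, convexity gives $f(\bar x)-f(u)\le\langle d-\bar x,u-\bar x\rangle$. Also, $\langle y,u-\bar x\rangle\le\|y\|\operatorname{dist}(u,D)$ whenever $y\in N_D(\bar x)$. Statement (2) now follows from (2.1), and statement (3) from $d-\bar x\in N_C(\bar x)$. ∎

## 3. An accelerated extended Dykstra's algorithm

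The algorithm runs in cycles. This section describes and analyzes one cycle, and Section 4 chooses the cycle lengths. Let

$$
A_k=\frac{k(k+1)}2,\qquad\theta_k=\frac2{k+1},\qquad\text{so that}\qquad (1-\theta_k)A_k=A_{k-1},\quad\theta_k^2A_k\le2. \tag{3.1}
$$

**Algorithm 3.1.** (One cycle of length $n$) Let $x_0$ be an outer point. Set $w_0=x_0$ and $\bar M_i=0$ for all $i$.

01 For $k=1,\dots,n$

02 $\quad Q:=H(x_{k-1})$ and $I:=\{1,\dots,m\}$

03 $\quad$ For each $i$ with $\bar M_i>0$: $\ z_i:=x_{k-1}+y_i$ and $Q:=Q\cap H_{C_i}(z_i)$

04 $\quad$ Repeat

05 $\qquad x_k:=P_Q(d)$ and $w_k:=(1-\theta_k)w_{k-1}+\theta_kx_k$

06 $\qquad J:=\{i\in I:w_k\notin C_i\}$

07 $\qquad Q:=Q\cap\bigcap_{i\in J}H_{C_i}(w_k)$ and $I:=I\setminus J$

08 $\quad$ Until $J=\emptyset$

09 $\quad\Delta_k:=f(x_k)-f(x_0)$

10 $\quad$ For $i=1,\dots,m$

11 $\qquad M_{i,k}:=A_k\operatorname{dist}(w_k,C_i)$

12 $\qquad$ If $\bar M_i>0$, $z_i\notin C_i$, $M_{i,k}\le2\bar M_i$ and $\Delta_k\le9\bar\Delta_i$, then

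13 $\qquad\quad y_i:=\frac k{k+1}\big[z_i-c_{C_i}(z_i,\gamma_i)+x_k-x_{k-1}\big]$

14 $\qquad$ Else (*reset*): $\bar M_i:=M_{i,k}$ and $\bar\Delta_i:=\Delta_k$

15 $\qquad\quad$ If $\bar M_i>0$: $\ \gamma_i:=32\bar\Delta_i/\bar M_i$ and $y_i:=\frac k2\big[w_k-c_{C_i}(w_k,\gamma_i)\big]$

16 $\quad$ End for

17 End for

The output is $x_n$. We call $\Delta_n=v(x_0)-v(x_n)$ the *gain* of the cycle.

**Remark 3.2.** (Relation to Pang's algorithm) The sets $Q$ and $H(x_k)$ correspond to $C^k_{m+1}$ and $H^k_{m+1}$ in [Pan16, Algorithm 3.1]. Our quadratic program projects $d$ itself, as in Haugazeau's method [Hau68]. In the language of [Pan17b], all dual variables are aggregated into the additional set, and the vectors $y_i$ only decide where halfspaces are generated. Line 13 is Dykstra's update $y_i:=z_i-P_{C_i}(z_i)$ with damping, a momentum term, and an outward push of length $\gamma_i$.

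**Remark 3.3.** (Cost of an iteration) Every pass through lines 05–07 except the last shrinks $I$. An iteration therefore solves at most $m+1$ quadratic programs, each with at most $2m+1$ halfspaces. It makes at most $m(m+5)/2$ projections onto the sets $C_i$, counting the membership tests in line 06 as projections.

We always have $C\subset Q\subset H(x_{k-1})$. So every $x_k$ is an outer point, and by (2.2), with $\Delta_0=0$,

$$
\|x_k-x_{k-1}\|^2\le2(\Delta_k-\Delta_{k-1}). \tag{3.2}
$$

Fix an index $i$. Until the end of Proposition 3.6, we write $D=C_i$, $\omega=\omega_i$ and $M_k=M_{i,k}$, and we denote by $z^{(k)}$ and $y^{(k)}$ the values assigned to $z_i$ and $y_i$ in iteration $k$. Put

$$
s_k:=2\sqrt{\Delta_k/A_k},\qquad T_k:=A_k\,\omega(s_k),\qquad M_0=T_0=0 .
$$

Because $\omega(s)/s^2$ is nonincreasing, $A\,\omega(2\sqrt{\Delta/A})$ is nondecreasing in $A$. Because $\omega(s)/s$ is nondecreasing, its quotient by $\sqrt\Delta$ is nondecreasing in $\Delta$. Hence, for $\tau\le k$,

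$$
T_k\ge T_\tau,\qquad\text{and}\qquad T_k\ge3T_\tau\ \text{ if }\Delta_k>9\Delta_\tau . \tag{3.3}
$$

Our goal is the bound $M_k\le258\,T_k$. The halfspaces of line 07 control a single iteration.

**Lemma 3.4.** (One iteration) *For all $k\ge1$, we have $M_k\le M_{k-1}+T_k$.*

*Proof.* If $i$ is never removed from $I$ in iteration $k$, then $M_k=0$. Otherwise, let $x'$ and $w'$ be the points computed in line 05 in the pass that removes $i$. Let $q=P_D(w')$ and $\nu=\nu_D(w')$.

Since $Q$ only shrinks, the final $x_k$ lies in $H(x')\cap H_D(w')$. Also $f(x')\ge f(x_0)$. By (2.2) and (3.1),

$$
\|w_k-w'\|=\theta_k\|x_k-x'\|\le\theta_k\sqrt{2\Delta_k}\le s_k. \tag{3.4}
$$

Let $t=\langle\nu,w_k-q\rangle_+$. From $\langle\nu,x_k-q\rangle\le0$ we get $t\le(1-\theta_k)\operatorname{dist}(w_{k-1},D)$.

The point $u=w_k-t\nu$ lies in $H_D(w')$. Moreover, $\|u-q\|$ is the distance from $w_k$ to the ray $q+\mathbb R_+\nu$. This ray contains $w'$, so $\|u-q\|\le s_k$. Therefore

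$$
\operatorname{dist}(w_k,D)\le t+\operatorname{dist}(u,D)\le(1-\theta_k)\operatorname{dist}(w_{k-1},D)+\omega(s_k).
$$

Multiplying by $A_k$ gives the claim. ∎

Summing Lemma 3.4 would lose a factor of $k$. The correction vectors prevent this loss.

**Lemma 3.5.** (Moving a ball) *Suppose index $i$ is reset in iteration $\tau$, with $M_\tau>0$ and $\gamma:=\gamma_i>0$, and is not reset in iterations $\tau+1,\dots,k-1$, where $k>\tau$. Suppose that $8\gamma\,\omega(s_k)\le s_k^2$. Then:*

1. *If $z^{(k)}\notin D$, then $M_k\le M_\tau+T_k+2(\Delta_k-\Delta_\tau)/\gamma$.*
2. *If $z^{(k)}\in D$, then $M_k\le T_k+3(\Delta_k-\Delta_\tau)/\gamma$.*

*Proof.* In case (1), let $y^{(k)}$ denote the vector given by the formula in line 13, whether or not that line is executed, and let $k'=k$. In case (2), let $k'=k-1$. For $\tau\le j\le k'$, define

$$
e_j=\tfrac2j\,y^{(j)},\qquad c_j=w_j-e_j,\qquad g_j=(\|e_j\|-\gamma)_+ .
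$$

Line 15 gives $c_\tau=c_D(w_\tau,\gamma)$ and $A_\tau g_\tau=M_\tau$. For $\tau<j\le k$, line 03 gives

$$
(1-\theta_j)e_{j-1}=\theta_jy^{(j-1)}=\theta_j(z^{(j)}-x_{j-1}). \tag{3.5}
$$

Let $\tau<j\le k'$, so that $z^{(j)}\notin D$. Write $\nu=\nu_D(z^{(j)})$ and $\hat c=c_D(z^{(j)},\gamma)$. Line 13 and (3.5) yield two expressions for $e_j$:

$$
e_j=\theta_j(z^{(j)}-\hat c)+\theta_j(x_j-x_{j-1})=(1-\theta_j)e_{j-1}+\theta_j(x_j-\hat c). \tag{3.6}
$$

The second expression shows that $c_j=(1-\theta_j)c_{j-1}+\theta_j\hat c$. Thus every $c_j$ is a convex combination of points of the form $c_D(\cdot,\gamma)$. Lemma 2.4 and the convexity of $\operatorname{sd}_D$ give

$$
\operatorname{sd}_D(c_j)\le\omega(s_k)-\gamma\qquad(\tau\le j\le k'). \tag{3.7}
$$

Since $z^{(j)}-\hat c$ is a positive multiple of $\nu$, the first expression in (3.6) shows that $e_j$ is within $\theta_j\|x_j-x_{j-1}\|$ of the ray $\mathbb R_+\nu$. Hence

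$$
\|e_j\|^2\le\langle\nu,e_j\rangle_+^2+\theta_j^2\|x_j-x_{j-1}\|^2 .
$$

Since $x_j\in H_D(z^{(j)})$, we have $\langle\nu,x_j-\hat c\rangle\le\gamma$. The second expression in (3.6) then gives $\langle\nu,e_j\rangle\le\gamma+(1-\theta_j)g_{j-1}$. Using $\sqrt{a^2+b}\le a+b/(2\gamma)$ for $a\ge\gamma$ and $b\ge0$, we get

$$
g_j\le(1-\theta_j)g_{j-1}+\frac{\theta_j^2\|x_j-x_{j-1}\|^2}{2\gamma}.
$$

Multiply by $A_j$, apply (3.1) and (3.2), and sum over $j$. The result is

$$
A_{k'}g_{k'}\le M_\tau+2(\Delta_{k'}-\Delta_\tau)/\gamma. \tag{3.8}
$$

In case (1), (3.7) gives $\operatorname{sd}_D(w_k)\le\operatorname{sd}_D(c_k)+\|e_k\|\le\omega(s_k)+g_k$, and the claim follows from (3.8).

In case (2), (3.5) gives

$$
w_k=(1-\theta_k)c_{k-1}+\theta_kz^{(k)}+\theta_k(x_k-x_{k-1}).
$$

Here $\operatorname{sd}_D(z^{(k)})\le0$, and $1-\theta_k\ge\frac13$ because $k\ge2$. By (3.7),

$$
\operatorname{sd}_D(w_k)\le\omega(s_k)-\frac\gamma3+\theta_k\|x_k-x_{k-1}\|\le\omega(s_k)+\frac{3\theta_k^2\|x_k-x_{k-1}\|^2}{4\gamma}.
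$$

Multiplying by $A_k$ and applying (3.1) and (3.2) completes the proof. ∎

We now show that the reset rule finds a suitable radius without knowing $\omega$.

**Proposition 3.6.** (Infeasibility of the averages) *For all $k$, we have $M_k\le258\,T_k$.*

*Proof.* Count $k=0$ as a reset. We prove by induction that $M_k\le129\,T_k$ at every reset. The proposition then follows from the test in line 12 and (3.3).

Let $\tau<k$ be consecutive resets, with $M_\tau\le129\,T_\tau$. We have $M_{k-1}\le2M_\tau$, so Lemma 3.4 gives $M_k\le2M_\tau+T_k$. If $M_\tau\le64\,T_k$, we are done.

Suppose that $M_\tau>64\,T_k$. Then $T_\tau>0$, so $\Delta_\tau>0$ and $\gamma=32\Delta_\tau/M_\tau>0$. Also $\Delta_k\le9\Delta_\tau$, since otherwise (3.3) would give $M_\tau\le43\,T_k$. Consequently

$$
\frac{\Delta_k-\Delta_\tau}\gamma\le\frac{M_\tau}4,\qquad 8\gamma\,\omega(s_k)=\frac{256\,\Delta_\tau T_k}{M_\tau A_k}\le\frac{4\Delta_k}{A_k}=s_k^2 .
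$$

Thus Lemma 3.5 applies. If $z^{(k)}\notin D$, it gives $M_k\le\frac32M_\tau+T_k\le2M_\tau$. All four conditions of line 12 would then hold, although $k$ is a reset. So $z^{(k)}\in D$, and

$$
M_k\le T_k+\tfrac34M_\tau\le M_\tau\le129\,T_\tau\le129\,T_k .\qquad∎
$$

**Theorem 3.7.** (Progress in one cycle) *The output of Algorithm 3.1 satisfies*

$$
v(x_n)\le\Omega\big(730\sqrt{\Delta_n}/n\big).
$$

*Proof.* We have $s_n\le\sqrt{8\Delta_n}/n$ and $258\sqrt8<730$. By Proposition 3.6 and the monotonicity of $\omega_i(s)/s$,

$$
\operatorname{dist}(w_n,C_i)\le258\,\omega_i(s_n)\le\omega_i\big(730\sqrt{\Delta_n}/n\big)\quad\text{for all }i.
$$

The point $w_n$ is a convex combination of $x_1,\dots,x_n$, and $f(x_k)$ is nondecreasing in $k$. Hence $f(w_n)\le f(x_n)$, so $v(x_n)\le f(\bar x)-f(w_n)$. Now apply (2.4). ∎

## 4. Convergence and convergence rates

The gap is not observable, but the gains are. We use them to choose the cycle lengths.

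**Algorithm 4.1.** (Accelerated extended Dykstra's algorithm) Let $x^{(0)}$ be an outer point, for example $d$.

01 For $n=1,2,4,8,\dots$ (*stage $n$*)

02 $\quad$ Run a cycle of length $n$ from the current point.

03 $\quad$ Repeat

04 $\qquad$ Run a cycle of length $n$ from the current point.

05 $\quad$ Until its gain exceeds one quarter of the gain of the preceding cycle

06 End for

Let $x^{(1)},x^{(2)},\dots$ be the iterates $x_1,\dots,x_n$ of all the cycles, listed in order. The following is our main result.

**Theorem 4.2.** (Convergence with an iteration bound) *Apply Algorithm 4.1 to any BAP with $C\ne\emptyset$, and let $v_0=v(x^{(0)})$.*

1. *The gaps $v(x^{(k)})$ decrease to $0$, and $\frac12\|x^{(k)}-\bar x\|^2\le v(x^{(k)})$. In particular, $x^{(k)}\to P_C(d)$ strongly.*
2. *Define $\Omega$ by (2.4), using any moduli of the sets. Let $\Phi:(0,\infty)\to[1,\infty)$ be nonincreasing and satisfy $\Omega(\sqrt t/\Phi(t))\le t$ for all $t>0$. Then, for $0<\epsilon<v_0$, we have $v(x^{(k)})\le\epsilon$ whenever*

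$$
k\ \ge\ 18000\sum_{j\ge0:\ 4^j\epsilon<v_0}\Phi(4^j\epsilon).
$$

A function $\Phi$ as in (2) exists for every problem, since $\Omega$ is bounded, nondecreasing, and tends to $0$ at $0$.

*Proof.* The gaps are nonincreasing by (3.2). The gains of the cycles sum to at most $v_0$, so they tend to $0$. Statement (1) follows from Theorem 3.7, Proposition 2.5(1) and (2.3).

For (2), let $\Psi=730\,\Phi$. Theorem 3.7 and the monotonicity of $\Omega$ show the following:

$$
\text{a cycle of length }n\text{ that ends with gap}>t\text{ has gain}>t\,n^2/\Psi(t)^2 . \tag{4.1}
$$

We first claim that

$$
\text{if stage }n\text{ starts with gap}>t,\text{ then }n\le4\Psi(t). \tag{4.2}
$$

This is clear for $n=1$. For $n\ge2$, let $G'$ and $G$ be the gains of the last two cycles of stage $n/2$, in this order, so that $G>G'/4$. The first of these two cycles ends with a gap larger than $G+t$, and hence larger than $t':=\max\{t,G'/4\}$. By (4.1),

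$$
4t'\ge G'>t'(n/2)^2/\Psi(t')^2 .
$$

Thus $n\le4\Psi(t')\le4\Psi(t)$, which proves (4.2).

Next, consider a stage $n$ that starts with gap $V_n>\epsilon$. Let $a_n\ge1$ be the number of integers $j\ge0$ with $4^j\epsilon<V_n$, so that $V_n\le4^{a_n}\epsilon$. Suppose the $r$th cycle of this stage starts with gap larger than $\epsilon$. If $r\ge2$, then none of the cycles $2,\dots,r-1$ ended the stage, so cycle $r-1$ has gain at most $4^{2-r}V_n$. By (4.1), this gain exceeds $\epsilon n^2/\Psi(\epsilon)^2$. Therefore

$$
r\le a_n+\log_2\frac{4\Psi(\epsilon)}n .
$$

By (4.2), this also holds for $r=1$. The cycles that start with gap larger than $\epsilon$ thus contain at most

$$
\sum_nn\,a_n+\sum_nn\log_2\frac{4\Psi(\epsilon)}n
$$

iterations, where both sums run over the stages with $V_n>\epsilon$.

By (4.2), the stages with $V_n>4^j\epsilon$ satisfy $\sum n\le8\Psi(4^j\epsilon)$. So the first sum is at most $8\sum_{j:\,4^j\epsilon<v_0}\Psi(4^j\epsilon)$. If $n^*$ is the largest power of two not exceeding $4\Psi(\epsilon)$, the second sum is at most

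$$
\sum_{l\ge0}2^{-l}n^*(l+1)=4n^*\le16\Psi(\epsilon).
$$

Since $24\cdot730<18000$, statement (2) follows. ∎

**Corollary 4.3.** (Explicit rates) *Suppose each $C_i$ has the modulus $L_is^{1+\alpha}$, where $\alpha\in[0,1]$. Let $0<\epsilon<v_0$ and $\ell=\lceil\log_4(v_0/\epsilon)\rceil$.*

1. *If a dual minimizer exists and $K=\sum_iL_i\|y_i^*\|$, then $v(x^{(k)})\le\epsilon$ whenever*

$$
k\ge18000\left[\ell+\min\Big\{\ell,\frac4{1-\alpha}\Big\}\,K^{\frac1{1+\alpha}}\,\epsilon^{-\frac{1-\alpha}{2(1+\alpha)}}\right].
$$

*For $\alpha=1$, the right side is $18000(1+\sqrt K)\,\ell$.*

2. *For arbitrary sets with a dual minimizer, $v(x^{(k)})\le c\,\big(\sum_i\|y_i^*\|\big)^2/k^2$ for all $k\ge1$, where $c$ is an absolute constant.*
3. *If the error bound of Proposition 2.5(3) holds and $\sigma:=\beta(1+\alpha)<2$, then $v(x^{(k)})=O(k^{-2\sigma/(2-\sigma)})$, whether or not a dual minimizer exists.*

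*Proof.* Whenever $\Omega(s)\le Ks^\sigma$ with $0<\sigma\le2$, we may take $\Phi(t)=1+K^{1/\sigma}t^{-b/2}$, where $b=(2-\sigma)/\sigma$. The sum in Theorem 4.2 then equals

$$
\ell+K^{1/\sigma}\epsilon^{-b/2}\sum_{j=0}^{\ell-1}2^{-bj}.
$$

Together with Proposition 2.5(3), this proves (3).

For (1), use Proposition 2.5(2) and $\sigma=1+\alpha$. Then $b\in[0,1]$ and $1-2^{-b}\ge b/2\ge(1-\alpha)/4$.

For (2), take $\alpha=0$ and $L_i=1$. By (2.1), $v_0\le\frac12\|d-\bar x\|^2\le\frac12K^2$. So $\ell\le K/\sqrt\epsilon$, and the threshold in (1) is at most an absolute constant times $K/\sqrt\epsilon$. ∎

**Remark 4.4.** (A cheaper iteration for arbitrary sets) One may leave the loop in lines 04–08 right after the second execution of line 05. An iteration then needs at most $3m$ projections and two quadratic programs. For an index still in $I$, the first tentative point $w'$ lies in $C_i$, so (3.4) gives $\operatorname{dist}(w_k,C_i)\le s_k$. Thus Lemma 3.4, and all that follows from it, remains valid for the moduli $\omega_i(s)=s$. In particular, Theorem 4.2(1) and Corollary 4.3(2) hold for this variant.

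The quantity $(\sum_i\|y_i^*\|)^2$ never exceeds the quantity $m\sum_i\|y_i^*\|^2$ in the accelerated bound of [Pan16, Section 6]. It is smaller by a factor of at least $m/m'$ when only $m'$ of the $y_i^*$ are nonzero.

## 5. Optimality of the rates

In this section, $X$ is infinite dimensional. A *deterministic projection method* receives $d$ and makes queries $(i,z)$, each answered by $P_{C_i}(z)$. Each query, and the final output $\hat x$, may be an arbitrary function of $d$ and the earlier answers.

We adapt the chain construction of [Nes04, Section 2.1.4], split into odd and even links as in [WS16], to sets with a prescribed modulus.

**Proposition 5.1.** (A hard pair of sets) *Let $\alpha\in[0,1]$, let $L,R>0$, and let $n\ge2$ be an integer. For every deterministic projection method making $k$ queries, there is a BAP with $m=2$ such that both sets have the modulus $Ls^{1+\alpha}$, a dual minimizer satisfies*

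$$
\|y_1^*\|+\|y_2^*\|\le4nR+12\,n^{1+\alpha}R^{1-\alpha}/L, \tag{5.1}
$$

*and $\|\hat x-\bar x\|\ge R\,4^{-(k+1)/n}$.*

*Proof.* Write $X=Z\times\mathbb R^2$. Let $b_1,b_2,\dots$ be an orthonormal sequence in $Z$, to be chosen later. For $i=1,2$, define the orthogonal projector

$$
\Pi_i\xi=\tfrac12\sum_{j\ge1,\ j\equiv i\ (\mathrm{mod}\ 2)}\langle\xi,b_j-b_{j+1}\rangle\,(b_j-b_{j+1}),
$$

and let

$$
g_i(\xi)=\tfrac L3\|\Pi_i\xi\|^{1+\alpha},\qquad C_i=\{(\xi,\eta_1,\eta_2):g_i(\xi)\le\eta_i\}.
$$

*The modulus.* Let $\alpha>0$, let $\|a\|\ge\|a'\|>0$, and let $\hat a,\hat a'$ be the corresponding unit vectors. We have $\|a'\|\,\|\hat a-\hat a'\|\le\|a-a'\|$ and $\|\hat a-\hat a'\|\le2$. Hence

$$
\big\|\,\|a\|^\alpha\hat a-\|a'\|^\alpha\hat a'\big\|\le\|a\|^\alpha-\|a'\|^\alpha+\|a'\|^\alpha\|\hat a-\hat a'\|\le3\|a-a'\|^\alpha .
$$

Integrating along a segment gives

$$
g_i(\xi')\le g_i(\xi)+\langle\zeta,\xi'-\xi\rangle+L\|\xi'-\xi\|^{1+\alpha}\quad\text{for }\zeta\in\partial g_i(\xi).
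$$

For $\alpha=0$ this inequality holds as well, because $g_i$ is then $\frac L3$-Lipschitz. Every supporting halfspace of $C_i$ has the form $\{\eta_i'\ge g_i(\xi)+\langle\zeta,\xi'-\xi\rangle\}$. A point of it can be moved into $C_i$ by raising $\eta_i'$ by at most $L\|\xi'-\xi\|^{1+\alpha}$. So $Ls^{1+\alpha}$ is a modulus.

*The solution.* Let $\rho=1-1/n$, $\mu=\rho n^2$ and

$$
\bar\xi=R\sqrt{1-\rho^2}\sum_{j\ge1}\rho^{j-1}b_j .
$$

Since $\mu(1-\rho)^2=\rho$, comparing coefficients gives

$$
\bar\xi+2\mu(\Pi_1+\Pi_2)\bar\xi=nR\sqrt{1-\rho^2}\;b_1. \tag{5.2}
$$

The numbers $r_i=\|\Pi_i\bar\xi\|$ are positive and do not depend on the sequence $(b_j)$. They satisfy $r_1^2+r_2^2=R^2/(2n^2)$, so $r_i\le R/n$. Let

$$
\lambda_i=\frac{6\mu\,r_i^{1-\alpha}}{(1+\alpha)L},\qquad\text{so that}\qquad\lambda_i\nabla g_i(\bar\xi)=2\mu\Pi_i\bar\xi .
$$

Define

$$
\bar x=(\bar\xi,g_1(\bar\xi),g_2(\bar\xi)),\qquad y_1^*=(2\mu\Pi_1\bar\xi,-\lambda_1,0),\qquad y_2^*=(2\mu\Pi_2\bar\xi,0,-\lambda_2),
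$$

and $d=\bar x+y_1^*+y_2^*$. Then $y_i^*\in N_{C_i}(\bar x)$, so $\bar x=P_C(d)$ and (2.1) holds. The bound $\|y_i^*\|\le2\mu r_i+\lambda_i$ gives (5.1). By (5.2), $d$ depends on the sequence $(b_j)$ only through $b_1$.

*The choice of the sequence.* By rotational symmetry in the range of $\Pi_i$, the projection of $(\xi,\eta)$ onto $C_i$ has the form $(\xi-t\Pi_i\xi,\eta')$, where $t$ and $\eta'$ are determined by $i$, $\eta$ and $\|\Pi_i\xi\|$. If $\xi\perp b_j$ for all $j>l$, then $\Pi_i\xi$ is determined by $\xi$ and $b_1,\dots,b_{l+1}$.

Fix $b_1$, and hence $d$. Let $\xi^l$ be the $Z$-component of the $l$th query, and treat the output as query $k+1$. Once $\xi^l$ is known, choose a unit vector $b_{l+1}$ orthogonal to $b_1,\dots,b_l$ and to $\xi^1,\dots,\xi^l$. Choose the vectors $b_j$ with $j>k+2$ orthogonal to all of $\xi^1,\dots,\xi^{k+1}$. The answer to query $l$ is determined as soon as $b_{l+1}$ is chosen, and later choices do not change it. Finally, $\xi^{k+1}\perp b_j$ for all $j\ge k+2$, so

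$$
\|\hat x-\bar x\|^2\ge R^2(1-\rho^2)\sum_{j\ge k+2}\rho^{2(j-1)}=R^2\rho^{2(k+1)} .
$$

Since $\rho^n\ge\frac14$, the proof is complete. ∎

**Theorem 5.2.** (Complexity of the BAP) *Fix $m\ge2$, $\alpha\in[0,1]$ and $L,\Lambda>0$. Assume $L\le1$ if $\alpha=0$, and $L\Lambda\ge96$ if $\alpha=1$. Consider the problems whose $m$ sets have the modulus $Ls^{1+\alpha}$ and which have a dual minimizer with $\sum_i\|y_i^*\|\le\Lambda$. Let $k^*(\epsilon)$ be the least number of queries with which a deterministic projection method can guarantee $\frac12\|\hat x-\bar x\|^2\le\epsilon$ on all of them. Then, for all sufficiently small $\epsilon$,*

$$
k^*(\epsilon)\asymp
\begin{cases}
(L\Lambda)^{\frac1{1+\alpha}}\,\epsilon^{-\frac{1-\alpha}{2(1+\alpha)}} & \text{if }\alpha<1,\\[4pt]
\sqrt{L\Lambda}\,\log(1/\epsilon) & \text{if }\alpha=1,
\end{cases}
$$

*where the implied constants depend only on $m$ and $\alpha$. Algorithm 4.1 attains this order in every case.*

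*Proof.* The upper bounds follow from Corollary 4.3(1) and Remark 3.3, since $K\le L\Lambda$ and $v_0\le\Lambda^2/2$. For the lower bounds, we use Proposition 5.1 and set $C_i=X$ for $i>2$.

If $\alpha<1$, take

$$
R=8\sqrt\epsilon,\qquad n=\Big\lfloor\big(L\Lambda/(24R^{1-\alpha})\big)^{1/(1+\alpha)}\Big\rfloor .
$$

Then $n\ge2$ for small $\epsilon$, and the second term in (5.1) is at most $\Lambda/2$. So is the first term: for $\alpha=0$ this follows from $L\le1$, and for $\alpha>0$ it holds for small $\epsilon$ because $nR\to0$. If $k<n$, then $\frac12\|\hat x-\bar x\|^2\ge R^2/32=2\epsilon$. Hence $k^*(\epsilon)\ge n$.

If $\alpha=1$, take $n=\lfloor\sqrt{L\Lambda/24}\rfloor\ge2$ and $R=\Lambda/(8n)$. The right side of (5.1) is again at most $\Lambda$. Accuracy $\epsilon$ then requires $k+1\ge n\log_4(R/\sqrt{2\epsilon})$. ∎

## 6. Conclusion

With suitably chosen correction vectors, the SHQP strategy gives a single parameter-free algorithm that converges on every feasible BAP and has the optimal rate in each Hölder smoothness class. We have not optimized the absolute constants or run numerical experiments. Our lower bound concerns deterministic methods and a fixed number of sets. The optimal dependence of the number of projections on $m$ for smooth sets remains open.
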